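# BETWEEN M- AND STRONG STATIONARITY: OPTIMALITY CONDITIONS FOR CALM DISJUNCTIVE PROGRAMS WITH DIFFERENTIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs in which a function $F(z)\in L^p$ must take its values in a finite union of convex polyhedra, and the derivative of $F$ acts on test functions as a differential operator plus a compact term. The principal symbol determines an integer $r$, the defect: the largest dimension of a subspace without wave directions. For $1<p<\infty$, every local minimizer with calm constraints has a multiplier that is, almost everywhere, a Fréchet normal to the tangent cone at a cell of dimension at most $r$. For complementarity constraints this gives M-stationarity with at most $r$ biactive pairs per point violating strong stationarity. For every nonzero homogeneous operator of positive order with constant coefficients and constant rank, some disjunctive program attains the bound. For these operators we also determine when bounded branch multipliers always yield strong stationarity. If the bound is in $L^q$, $1<q<\infty$, the condition is $r=0$. If it is in $L^\infty$, the condition is that $r\le1$ and the wave directions span.

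**Key Words.** disjunctive programs, equilibrium constraints, M-stationarity, strong stationarity, intersection property, wave cone.

## 1 Introduction

Flegel, Kanzow and Outrata [6] proved two optimality conditions for finite-dimensional programs with a constraint $F(z)\in\Lambda$, where $\Lambda$ is a finite union of convex polyhedra. Local minimizers are M-stationary under a Guignard-type constraint qualification. They are strongly stationary if an *intersection property* holds as well, for instance if $\nabla F$ is surjective. Intermediate conditions were found later [1, 7, 9]. In particular, Gfrerer's strong M-stationarity [7] for mathematical programs with equilibrium constraints (MPECs) limits the number of wrong signs by the rank deficiency of the active gradients.

Many equilibria are described by functions and their derivatives, and then the constraint is imposed at every point of a domain. In this setting the limiting normal cone only leads to weak stationarity [13]. Harder and Wachsmuth [10] nevertheless obtained pointwise M-stationarity for complementarity constraints, assuming that the branch multipliers satisfy a norm bound and a one-sided pointwise bound. Strong stationarity has been derived from surjectivity-type assumptions or with additional controls, see [11, 19]. Counting the rank deficiency is of no help here: the range of the gradient in two variables already has infinite codimension.

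We show that a finite number takes the place of the rank deficiency. A differential operator admits rapid oscillations in certain directions, which form its wave cone. The *defect* $r$ is the largest dimension of a subspace that meets this cone only at the origin. We also introduce a scale of stationarity concepts in which order zero is strong stationarity and the highest order is M-stationarity. Our results are as follows.

* For $1<p<\infty$, a local minimizer with calm constraints is stationary of order $r$ (Theorem 3.2). The coefficients need only be bounded and measurable, and the defect may vary from point to point.
* For each nonzero homogeneous operator of positive order with constant coefficients and constant rank, no smaller order is valid for all disjunctive programs (Theorem 3.4).
* For $p=1$, calmness and defect one give strong stationarity, provided that the wave cone spans the image space (Theorem 3.5). This completes the characterization of the intersection property, with bounded multipliers, for the operators of the previous item (Corollary 3.6).

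The main proof combines two classical ideas. Multipliers are obtained from a perturbed value function, cf. [4]. Stegall's variational principle provides strong convergence, a role played by strongly exposed points in [10]. Plane waves, as used in compensated compactness [18], then move a minimizing sequence into cells of low dimension without changing the multiplier. For $p=1$ we also use a theorem of Kirchheim and Kristensen [12] and an argument of Müller [14].

Section 2 contains the definitions and the constraint qualifications. The results above are proved in Section 3 and specialized to MPECs in Section 4. Section 5 lists what remains open.

Throughout, $\Omega\subset\mathbb R^d$ is nonempty, open and bounded, $1\le p<\infty$, and $q$ is the conjugate exponent. We write $L^p$ for $L^p(\Omega;\mathbb R^m)$, and integrals are taken over $\Omega$ unless indicated otherwise. The polar of a cone $K$ is $K^\circ$. The contingent cone to a set $S$ at $v$ is $T_S(v)$, the Fréchet normal cone is $\hat N_S(v):=T_S(v)^\circ$, and $N_S(v)$ is the limiting normal cone. A function is *convex along* a set $W$ if it is convex on every line with direction in $W$.

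## 2 Preliminaries

Let $X$ be a Banach space, $f:X\to\mathbb R$ and $F:X\to L^p$. Let $\Lambda\subset\mathbb R^m$ be the union of finitely many convex polyhedra $\Lambda_i$. Our program is

$$
\begin{array}{ll}\text{minimize}&f(z)\\ \text{subject to}&F(z)(x)\in\Lambda\quad\text{for a.e. }x\in\Omega.\end{array}\tag{1}
$$

We fix a point $\hat z$ of the feasible set $\mathcal F$. We assume that $f$ is Lipschitz near $\hat z$ and that $f$ and $F$ are Gâteaux differentiable at $\hat z$. Put

$$
\ell:=f'(\hat z),\qquad A:=F'(\hat z),\qquad T(x):=T_\Lambda(F(\hat z)(x)),\qquad \rho(v):=\|\operatorname{dist}(v(\cdot),T(\cdot))\|_p .
$$

The map $T$ takes finitely many values, each on a measurable set. A *multiplier* is a function $\lambda\in L^q$ with

$$
\ell(z)+\int\lambda\cdot Az\,dx=0\qquad\forall z\in X.\tag{2}
$$

Let $Z(x)$ be the largest subspace with $T(x)+Z(x)=T(x)$. The set $T(x)\cap Z(x)^\perp$ is a finite union of pointed convex polyhedral cones, as one sees by cutting it with the orthants. We fix one such representation for each value of $T$. The cones in it and all their faces, including $\{0\}$, are called *cells*. Define

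$$
N^j(x):=\bigcup\{\hat N_{T(x)}(v)\mid v\text{ lies in a cell of dimension at most }j\}.
$$

Near $F(\hat z)(x)$, the set $\Lambda$ is a translate of $T(x)$. Hence

$$
\hat N_\Lambda(F(\hat z)(x))=N^0(x)\subseteq N^1(x)\subseteq\dots\subseteq N^m(x)=N_\Lambda(F(\hat z)(x)).
$$

**Definition 2.1** *(a) The point $\hat z$ is* stationary of order $j$ *if some multiplier satisfies $\lambda(x)\in N^j(x)$ a.e. Order $0$ is called* strong stationarity *and order $m$ is called* M-stationarity.

*(b) The point $\hat z$ is* $B_p$-stationary *with constant $\kappa\ge0$ if*

$$
\ell(z)+\kappa\rho(Az)\ge0\qquad\forall z\in X.\tag{3}
$$

Condition (3) is the only consequence of optimality that we use. To relate it to constraint qualifications, let $L:=\{z\mid \rho(Az)=0\}$ be the linearized cone. As in [6], the *generalized Guignard constraint qualification* (GGCQ) means $T_{\mathcal F}(\hat z)^\circ=L^\circ$. We call the constraints *calm* at $\hat z$ if, for some $c$ and all $z$ near $\hat z$,

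$$
\operatorname{dist}(z,\mathcal F)\le c\,\|\operatorname{dist}(F(z),\Lambda)\|_p .
$$

A *branch* is a measurable choice $K(x)$ among the convex cones $T_{\Lambda_i}(F(\hat z)(x))$ of the active components.

**Proposition 2.2** *(a) A local minimizer at which the constraints are calm is $B_p$-stationary.*

*(b) The same is true for a local minimizer satisfying GGCQ if $\operatorname{dist}(z,L)\le c\rho(Az)$ for some $c$ and all $z$.*

*(c) Condition (3) holds if and only if every branch $K$ has a multiplier with $\lambda(x)\in K(x)^\circ$ a.e. and $\|\lambda\|_q\le\kappa$.*

**Proof.** (a) Since $f$ is Lipschitz, $\hat z$ locally minimizes $f+\kappa\|\operatorname{dist}(F,\Lambda)\|_p$ for some $\kappa$. By dominated convergence, the directional derivative of this function is the left side of (3).

(b) Optimality and GGCQ give $\ell\ge0$ on $L$. Hence $\ell(z)\ge-\|\ell\|\operatorname{dist}(z,L)$.

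(c) The functional $\rho_K(v):=\|\operatorname{dist}(v,K)\|_p$ is sublinear, and $\rho\le\rho_K\le\|\cdot\|_p$. Under (3), the map $Az\mapsto-\ell(z)$ is well defined and dominated by $\kappa\rho_K$. A Hahn–Banach extension is the required multiplier. Conversely, a branch multiplier gives $-\ell(z)\le\kappa\rho_K(Az)$, and for each $z$ some branch has $\rho_K(Az)=\rho(Az)$. □

The error bound in (b) is automatic for finite-dimensional programs, which is how GGCQ suffices in [6]. By (c), $B_p$-stationarity is necessary for strong stationarity. The converse implication says that uniformly bounded branch multipliers can be replaced by a single one. It is the counterpart of the intersection property of [6].

We now describe the differential structure of the constraints.

**(D)** There are integers $k_1,\dots,k_n\ge0$ and a linear map $\iota:C_c^\infty(\Omega;\mathbb R^n)\to X$ such that

$$
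A\iota\phi=\sum_{j=1}^n\sum_{|\sigma|=k_j}a_{j\sigma}\,\partial^\sigma\phi_j+\mathcal K\phi ,
$$

where $a_{j\sigma}\in L^\infty(\Omega;\mathbb R^m)$ and $\mathcal K:\prod_jW_0^{k_j,p}(\Omega)\to L^p$ is linear and compact.

Typically $\iota$ is an inclusion. Lower-order terms with bounded coefficients and compact nonlocal terms belong to $\mathcal K$. The space $X$ may contain further variables, such as boundary data, on which $A$ acts in any way. The choice $\iota=0$ is always possible.

The *symbol* $\mathbb A(x,\xi)$ is the $m\times n$ matrix with columns $\sum_{|\sigma|=k_j}a_{j\sigma}(x)\xi^\sigma$.

**Definition 2.3** *The* wave cone *and the* defect *at $x$ are*

$$
W(x):=\operatorname{cl}\Big(Z(x)+\bigcup_{\xi\ne0}\operatorname{im}\mathbb A(x,\xi)\Big),
$$

$$
r(x):=\max\{\dim\Pi\mid\Pi\subseteq\mathbb R^m\text{ is a subspace},\ \Pi\cap W(x)=\{0\}\}.
$$

*A cell $C$ is* rigid *at $x$ if $\operatorname{span}C\cap W(x)=\{0\}$.*

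For a homogeneous operator $\mathcal B$ with constant coefficients and symbol $\mathbb B(\xi)$, we define $W_{\mathcal B}$ and $r_{\mathcal B}$ by the same formulas with $Z=\{0\}$. The defect is at most the corank of the symbol at any single frequency, and it can be much smaller.

**Example 2.4** (a) The gradient of a scalar function has defect $0$, although its symbol has corank $d-1$.

(b) For the gradient of maps $\mathbb R^2\to\mathbb R^2$, the wave cone consists of the singular matrices. The symbol has corank two, and nonzero conformal matrices are invertible. So the defect is $2$.

(c) For the symmetric gradient with $d\in\{2,3\}$, the wave cone consists of the matrices $a\xi^T+\xi a^T$. It spans the symmetric matrices and does not contain the identity. It contains every matrix $uu^T-vv^T$. For $d=2$, each plane of symmetric matrices has a nonzero traceless element. For $d=3$, the middle eigenvalue is odd and continuous, so it vanishes at a nonzero element of each plane. In both cases that element has the form $uu^T-vv^T$, so the defect is $1$. Subspaces without wave directions are familiar from the theory of microstructure, see [2].

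We will use the following two known results.

**Theorem 2.5** (Stegall [17]; see [3, Section 6.3]) *Let $\Phi$ be a proper lower semicontinuous function on a reflexive Banach space, bounded below, with $\Phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. Then there are continuous linear functionals $\eta$ of arbitrarily small norm such that $\Phi-\eta$ has a minimizer to which every minimizing sequence converges in norm.*

**Theorem 2.6** (Kirchheim and Kristensen [12, Theorem 1.1]) *Let $W=-W$ be a cone spanning $\mathbb R^m$. Let $b:\mathbb R^m\to\mathbb R$ be positively homogeneous of degree one and convex along $W$. Then for each $w\in W$ there is a linear function below $b$ that agrees with $b$ at $w$.*

## 3 The Disjunctive Program

Assumption (D) is in force throughout this section. Our first lemma adapts relaxation by laminates to measurable coefficients.

**Lemma 3.1** *Let $\hat z$ be $B_p$-stationary. Let $b:\Omega\times\mathbb R^m\to\mathbb R$ be a Carathéodory function with*

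$$
0\le b(x,v)\le c_0(x)+c_1|v|^p,\qquad c_0\in L^1(\Omega),
$$

*and suppose that $b(x,\cdot)$ is invariant under translations by $Z(x)$. Let $\bar b(x,\cdot)$ be the largest function below $b(x,\cdot)$ that is convex along $W(x)$. Then $\bar b$ is jointly measurable, has the same invariance, and*

$$
\inf_{z\in X}\Big(\ell(z)+\int b(x,Az)\,dx\Big)=\inf_{z\in X}\Big(\ell(z)+\int\bar b(x,Az)\,dx\Big).\tag{4}
$$

**Proof.** Let $(\xi_s,a_s)_{s\ge1}$ list every element of $(\mathbb Q^d\setminus\{0\})\times\mathbb Q^n$ infinitely often. Put $w_s(x):=\mathbb A(x,\xi_s)a_s$, $b_0:=b$ and

$$
b_s(x,v):=\min\Big\{b_{s-1}(x,v),\ \frac1{2\pi}\int_0^{2\pi}b_{s-1}(x,v+w_s(x)\cos t)\,dt\Big\}.\tag{5}
$$

These are nonnegative Carathéodory functions, invariant under $Z(x)$. They decrease to a function $b_\infty$ that is upper semicontinuous in $v$.

We first show that $b_\infty=\bar b$. Fix $x$ and suppress it. For every $s$ and every rational $\tau$, the vector $\tau w_s$ occurs infinitely often in (5). Monotone convergence gives

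$$
b_\infty(v)\le\frac1{2\pi}\int_0^{2\pi}b_\infty(v+\tau w_s\cos t)\,dt .
$$

Suppose that $b_\infty$ were not convex along $w_s$. On some segment in this direction, its difference from the affine interpolant would have a positive maximum. The inequality would then fail at the last maximum point for small $\tau$. Hence $b_\infty$ is convex along each $w_s$, and so along the sets $w_s+Z$.

The union of these sets is dense in $W$ and contains a basis of $\operatorname{span}W$. Finite separately convex functions are continuous, so $b_\infty$ is continuous on every translate of $\operatorname{span}W$. It is therefore convex along $W$. By Jensen's inequality, any minorant of $b$ that is convex along $W$ lies below every $b_s$. Thus $b_\infty=\bar b$.

Let $\mu_s$ be the infimum in (4) for the integrand $b_s$. By dominated convergence, it remains to prove $\mu_{s-1}\le\mu_s$. Fix $z\in X$ and $\chi\in C_c^\infty(\Omega;[0,1])$, and define

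$$
\phi^\nu_j(x):=\nu^{-k_j}\chi(x)\cos\big(\nu\,\xi_s\cdot x-k_j\pi/2\big)\,(a_s)_j .
$$

As $\nu\to\infty$, these functions tend weakly to zero in $W_0^{k_j,p}(\Omega)$. By (D),

$$
A\iota\phi^\nu=\chi w_s\cos(\nu\,\xi_s\cdot x)+e_\nu,\qquad \|e_\nu\|_p\to0.
$$

A multiplier exists by Proposition 2.2(c). So (2) and the Riemann–Lebesgue lemma give $\ell(\iota\phi^\nu)\to0$.

Along a subsequence, $e_\nu\to0$ a.e. with a majorant in $L^p$. Hence $e_\nu$ does not affect the limit of $\int b_{s-1}(x,Az+A\iota\phi^\nu)\,dx$. The Riemann–Lebesgue lemma for periodic Carathéodory integrands, which follows by Fejér approximation in the periodic variable, now yields

$$
\mu_{s-1}\le\ell(z)+\int\frac1{2\pi}\int_0^{2\pi}b_{s-1}(x,Az+\chi w_s\cos t)\,dt\,dx .
$$

Let $\chi$ converge a.e. to the characteristic function of the set where the second term in (5), evaluated at $v=Az(x)$, is the smaller one. The right side tends to $\ell(z)+\int b_s(x,Az)\,dx$. Since $z$ was arbitrary, $\mu_{s-1}\le\mu_s$. □

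We can now prove the main result.

**Theorem 3.2** *Let $1<p<\infty$ and let $\hat z$ be $B_p$-stationary with constant $\kappa$. For every $\varepsilon>0$ there is a multiplier with $\|\lambda\|_q\le\kappa+\varepsilon$ such that, for a.e. $x$,*

$$
\lambda(x)\in\hat N_{T(x)}(v)\quad\text{for some }v\text{ in a cell that is rigid at }x.\tag{6}
$$

*In particular, $\lambda(x)\in N^{r(x)}(x)$ a.e.*

**Proof.** *Step 1: construction of the multiplier.* Call $(z,u)\in X\times L^p$ *admissible* if $Az(x)+u(x)\in T(x)$ a.e. Let $\vartheta$ be the lower semicontinuous hull, in the norm of $L^p$, of

$$
u\mapsto\inf\{\ell(z)\mid(z,u)\text{ is admissible}\}.
$$

This function is positively homogeneous. By (3) and linearity,

$$
\vartheta(0)=0,\qquad\vartheta(u)\ge-\kappa\|u\|_p,\qquad\vartheta(u-Az)=\vartheta(u)+\ell(z).\tag{7}
$$

Apply Theorem 2.5 to $\vartheta+\frac1p\|\cdot\|_p^p$, with a perturbation $\eta$ satisfying $\|\eta\|_q\le\varepsilon/2$. Put

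$$
\psi(x,u):=\tfrac1p|u|^p-\eta(x)\cdot u+\tfrac1q|\eta(x)|^q\ge0 .
$$

Let $\bar u$ be the minimizer of $\vartheta(u)+\int\psi(x,u)\,dx$, and let $\mu$ be the minimum. The integral is continuous on $L^p$, so

$$
\mu=\inf\Big\{\ell(z)+\int\psi(x,u)\,dx\ \Big|\ (z,u)\text{ is admissible}\Big\}.\tag{8}
$$

Moreover, $u_\nu\to\bar u$ in $L^p$ for *every* minimizing sequence $(z_\nu,u_\nu)$ in (8). Define

$$
\lambda:=-\nabla_u\psi(\cdot,\bar u)=\eta-|\bar u|^{p-2}\bar u .
$$

By (7), differentiation along $\bar u-tAz$ at $t=0$ gives (2). Differentiation along $t\bar u$ at $t=1$ gives

$$
\vartheta(\bar u)+\|\bar u\|_p^p=\int\eta\cdot\bar u\,dx .
$$

Hence $\|\bar u\|_p^{p-1}\le\kappa+\varepsilon/2$ and $\|\lambda\|_q\le\kappa+\varepsilon$.

*Step 2: a penalty on the cells that are not rigid leaves the infimum unchanged.* Let $R(x)$ be the union of the sets $Z(x)+C$ over the cells $C$ that are rigid at $x$. This set is closed and contains $Z(x)$.

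A nonzero cell is rigid exactly when the unit sphere of its span has positive distance from $W(x)$. That distance is an infimum of countably many measurable functions of $x$. So $R$ takes finitely many values, each on a measurable set. Define

$$
\psi_T(x,v):=\min_{y\in T(x)}\psi(x,y-v),\qquad\psi_R(x,v):=\min_{y\in R(x)}\psi(x,y-v),
$$

$$
b:=\min\{\psi_R,\ \psi_T+1\}.
$$

Then $0\le\psi_T(x,v)\le b(x,v)\le\psi(x,-v)$, and $b$ satisfies the assumptions of Lemma 3.1. For $v\in L^p$, the minimizers $y$ can be selected measurably [16, Theorem 14.37]. They belong to $L^p$ by the coercivity of $\psi$. Consequently,

$$
\mu=\inf_{z}\Big(\ell(z)+\int\psi_T(x,Az)\,dx\Big).\tag{9}
$$

We claim that $\bar b\le\psi_T$. Fix $x$ and $u\in\mathbb R^m$. By invariance under $Z(x)$, it suffices to show for every cell $C$ that

$$
\bar b(x,y-u)\le\psi(x,u)\qquad\forall y\in C.\tag{10}
$$

For rigid cells, including $\{0\}$, this follows from $\bar b\le\psi_R$. For the other cells we use induction on the dimension.

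Choose a nonzero $w\in\operatorname{span}C\cap W(x)$ and put $I:=\{t\mid y+tw\in C\}$. This is a closed interval containing $0$, and $I\ne\mathbb R$ because $C$ is pointed. Its finite endpoints correspond to points on proper faces of $C$. The function

$$
\theta(t):=\bar b(x,y+tw-u)
$$

is convex. By induction it is at most $\psi(x,u)$ at these endpoints, which proves (10) if $I$ is bounded. If $I$ is a half-line, we use that $\theta\le\psi(x,u)+1$ on $I$, since $\bar b\le\psi_T+1$. A convex function that is bounded above on a half-line attains its maximum at the endpoint. So (10) holds in this case too.

Now $\bar b\le\psi_T\le b$. Lemma 3.1 and (9) give a sequence $z_\nu$ with

$$
\ell(z_\nu)+\int b(x,Az_\nu)\,dx\to\mu,\qquad\int(b-\psi_T)(x,Az_\nu)\,dx\to0.\tag{11}
$$

*Step 3: passage to the limit.* Where $b=\psi_R$ at $(x,Az_\nu(x))$, let $y_\nu(x)$ attain the minimum defining $\psi_R$. Elsewhere let it attain the minimum defining $\psi_T$. Make these choices measurably and put $u_\nu:=y_\nu-Az_\nu$.

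Since $\psi(x,u_\nu)\le b(x,Az_\nu)$, the pairs $(z_\nu,u_\nu)$ form a minimizing sequence in (8). Thus $u_\nu\to\bar u$ in $L^p$. Along a subsequence, $u_\nu\to\bar u$ and $(b-\psi_T)(\cdot,Az_\nu)\to0$ a.e.

Fix a point $x$ where both limits hold, and suppress it. For large $\nu$ we have $b(Az_\nu)<\psi_T(Az_\nu)+1$. Therefore $y_\nu\in R$ and

$$
\psi(u_\nu)-\psi_T(Az_\nu)\to0.\tag{12}
$$

Along a further subsequence, all $y_\nu$ lie in $Z+C$ for one rigid cell $C$.

The points $y_\nu$ need not be bounded, so we use polyhedrality. Choose finitely many linear forms $\pi_i$ such that, for every cell $C'$, the set $Z+C'$ is an intersection of some of the half-spaces $\{\pi_i\le0\}$. We may assume that each sequence $\pi_i(y_\nu)$ converges in $[-\infty,\infty]$. Let $y_\nu'$ be the orthogonal projection of $y_\nu$ onto the common kernel of the forms with limit zero. Then $y'_\nu-y_\nu\to0$.

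For large $\nu$, the number $\pi_i(y'_\nu)$ has the sign of the corresponding limit, and the nonzero values stay away from zero. It follows that $y'_\nu\in Z+C$ and that $T':=T_T(y'_\nu)$ does not depend on $\nu$. It also follows that for each $e\in T'$ there is $t_0>0$ with $y'_\nu+te\in T$ for all $t\in[0,t_0]$ and all large $\nu$. For such $t$,

$$
\psi_T(Az_\nu)\le\psi(u_\nu+y'_\nu-y_\nu+te).
$$

With (12) we obtain $\psi(\bar u)\le\psi(\bar u+te)$, and hence $\lambda\cdot e\le0$. So $\lambda\in\hat N_T(y'_\nu)$. Removing the component of $y'_\nu$ in $Z$ does not change this cone, which proves (6). Finally, a rigid cell has dimension at most $r(x)$. □

With $\iota=0$, the theorem gives M-stationarity without the pointwise bound used in [10, Theorem 3.1]. At the other extreme, defect zero gives strong stationarity.

We next show that the order cannot be lowered. Let $\mathcal B\ne0$ be homogeneous of order $k\ge1$, with constant coefficients and values in $\mathbb R^m$. Assume that it has *constant rank*, meaning that $\operatorname{rank}\mathbb B(\xi)$ is the same for all $\xi\ne0$.

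Let $Y$ be the closure of $\mathcal BC_c^\infty(\Omega;\mathbb R^n)$ in $L^p$. Take a subspace $\Pi_0$ of dimension $j\ge1$, the maximum norm $|\cdot|_\infty$ with respect to a basis of $\Pi_0$, a vector $e\notin\Pi_0$, and $\delta>0$. On $X:=\mathbb R\times Y$ consider

$$
\begin{array}{ll}\text{minimize}&-t\\ \text{subject to}&te+v(x)\in\Lambda:=\{y+\delta|y|_\infty e\mid y\in\Pi_0\}\quad\text{a.e.}\end{array}\tag{13}
$$

Assumption (D) holds with $\iota\phi=(0,\mathcal B\phi)$. If $e\in\operatorname{span}W_{\mathcal B}$, then $e$ is the image of a polynomial under $\mathcal B$, and $t$ can be read as the amplitude of a boundary datum.

At the origin, $T=\Lambda$, $Z=\{0\}$, and the defect is $r_{\mathcal B}$. As cells we take the $2j$ pieces of $\Lambda$ over which $|\cdot|_\infty$ is linear, together with their faces.

**Lemma 3.3** *The origin is not stationary of order $j-1$ for (13).*

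**Proof.** If $y+\delta|y|_\infty e$ lies in a cell of dimension less than $j$, the norm is not differentiable at $y$. So for some $h\in\Pi_0$, its directional derivatives $s_\pm$ in the directions $\pm h$ satisfy $s_++s_->0$. Both vectors $\pm h+\delta s_\pm e$ are tangent to $\Lambda$ at that point. Adding them shows that $\lambda\cdot e\le0$ for all $\lambda\in N^{j-1}$. But (2) requires $\int\lambda\cdot e\,dx=1$. □

**Theorem 3.4** *Let $\mathcal B$ be as above and $r:=r_{\mathcal B}$. In each of the following cases, the data of (13) can be chosen such that the origin is a $B_p$-stationary global minimizer with the stated property.*

*(a) If $1<p<\infty$ and $r\ge1$, the constraints are calm and the origin is not stationary of order $r-1$.*

*(b) If $p=1$ and $r\ge2$, the origin is not stationary of order $r-2$.*

*(c) If $p=1$ and $W_{\mathcal B}$ does not span $\mathbb R^m$, the origin is not strongly stationary.*

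**Proof.** Let $\Pi$ be a subspace of dimension $r$ with $\Pi\cap W_{\mathcal B}=\{0\}$, and let $P$ be the orthogonal projection onto $\Pi^\perp$. For $\xi\ne0$, the matrices $P\mathbb B(\xi)$ and $\mathbb B(\xi)$ have the same kernel. So $P\mathbb B$ has constant rank, and its pseudoinverse $(P\mathbb B)^\dagger$ is smooth away from zero.

The matrix $\mathbb M:=\mathbb B(P\mathbb B)^\dagger$ is homogeneous of degree zero and satisfies $\mathbb MP\mathbb B=\mathbb B$. Fourier multipliers that are smooth away from zero and homogeneous of degree zero are bounded on $L^p$, $1<p<\infty$, and of weak type $(1,1)$, see [8]. For $v=\mathcal B\phi$ with $\phi\in C_c^\infty(\Omega;\mathbb R^n)$, this gives

$$
\|v\|_p\le c_p\|Pv\|_p\quad(1<p<\infty),\qquad|\{|v|>s\}|\le\frac{c_1}s\|Pv\|_1\quad(s>0).\tag{14}
$$

By Lemma 3.3, it suffices to verify calmness or (3), as appropriate. For (13), condition (3) implies global optimality.

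(a) Take $\Pi_0=\Pi$ and $0\ne e\in W_{\mathcal B}$, so that $Pe\ne0$. Write $V:=te+v$. The elements of $Y$ have mean zero, so $\int PV\,dx=t|\Omega|Pe$. Together with (14), this gives a constant $c$, independent of $\delta$, with

$$
|t|+\|v\|_p+\|V\|_p\le c\|PV\|_p .
$$

The sum $\Pi+\mathbb Re$ is direct. Hence there is $c'$, independent of $\delta$, with $|Py|\le c'\delta|y|$ for all $y\in\Lambda$. A nearest point to $V(x)$ in the cone $\Lambda$ has norm at most $|V(x)|$, so

$$
|PV|\le\operatorname{dist}(V,\Lambda)+c'\delta|V| .
$$

For $cc'\delta\le1$ we obtain $|t|+\|v\|_p\le c\rho(V)$. Thus the origin is the only feasible point, the constraints are calm, and (3) holds.

(b) We follow the weak-type argument of Müller [14]. Decompose $\Pi=\Pi_0\oplus\mathbb Re$, take $\delta=1$, and put $s:=\frac12\operatorname{dist}(e,\Lambda)>0$. Let $v=\mathcal B\phi$ and $E:=\rho(e+v)$.

Since $\Lambda\subset\Pi$ and $e\in\Pi$, we have $\|Pv\|_1\le E$. By (14), the set $\{|v|>s\}$ has measure at most $c_1E/s$. On its complement, $\operatorname{dist}(e+v,\Lambda)\ge s$, so the complement has measure at most $E/s$. Hence

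$$
E\ge\frac{s|\Omega|}{1+c_1}.
$$

By homogeneity and density, $t\le\kappa\rho(te+v)$ for a suitable $\kappa$, all $t>0$ and all $v\in Y$. For $t\le0$ this is trivial, so (3) holds.

(c) Let $\Pi_0$ be a line not contained in $S:=\operatorname{span}W_{\mathcal B}$, and take $0\ne e\in W_{\mathcal B}$ and $\delta=1$. Then $\Lambda\cap S=\{0\}$, so $|y|\le c\operatorname{dist}(y,\Lambda)$ on $S$. The function $te+v$ takes its values in $S$ and has mean $te$. This gives (3). □

For $p=1$, the theorem gives no counterexample when the defect is one and the wave cone spans. The next result shows that none exists, even with measurable coefficients.

**Theorem 3.5** *Let $p=1$ and let $\hat z$ be $B_1$-stationary with constant $\kappa$. Suppose that, for a.e. $x$, the cone $W(x)$ spans $\mathbb R^m$ and $r(x)\le1$. Then $\hat z$ is strongly stationary with $\|\lambda\|_\infty\le\kappa$.*

**Proof.** Apply Lemma 3.1 to $b(x,v):=\kappa\operatorname{dist}(v,T(x))$. We obtain

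$$
\ell(z)+\int\bar b(x,Az)\,dx\ge0\qquad\forall z\in X.\tag{15}
$$

Fix $x$ and suppress it. By its maximality, $\bar b$ is positively homogeneous. It is continuous because it is convex along a basis. We claim that it is convex, which is clear for $m=1$.

For $m\ge2$, let $\Pi$ be a two-dimensional subspace. Since $r\le1$, it has a basis $e,w$ with $w\in W$. For $s>0$,

$$
\bar b(\pm se+tw)=s\,\bar b(\pm e+(t/s)w).
$$

The right side is the perspective of a convex function. So $\bar b$ is convex on both open half-planes of $\Pi\setminus\mathbb Rw$, and also on $\mathbb Rw$.

On a line in $\Pi$ that crosses $\mathbb Rw$, the function is continuous and convex on both sides of the crossing. By Theorem 2.6 it has a supporting affine function at the crossing, so it is convex on the whole line. Every line lies in a two-dimensional subspace, and the claim follows.

The functional $v\mapsto\int\bar b(x,v)\,dx$ is therefore sublinear on $L^1$. By (15), it dominates $Az\mapsto-\ell(z)$. A Hahn–Banach extension gives a multiplier with $\int\lambda\cdot v\,dx\le\kappa\rho(v)$ for all $v\in L^1$. Localization yields $|\lambda(x)|\le\kappa$ and $\lambda(x)\in T(x)^\circ$ a.e. □

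Adding $Z(x)$ can only enlarge the wave cone. Theorems 3.2, 3.4 and 3.5 therefore characterize the intersection property.

**Corollary 3.6** *Let $\mathcal B\ne0$ be homogeneous of positive order, with constant coefficients and constant rank. Consider all programs (1) that satisfy (D) at $\hat z$ with principal part $\mathcal B$. Then $B_p$-stationarity implies strong stationarity for all of them if and only if*

*(a) $r_{\mathcal B}=0$, in the case $1<p<\infty$;*

*(b) $r_{\mathcal B}\le1$ and $W_{\mathcal B}$ spans $\mathbb R^m$, in the case $p=1$.*

The three operators of Example 2.4 behave differently. The implication holds for every $p$ for the scalar gradient, and for no $p$ for the gradient of planar maps. For linearized strains in two and three dimensions, it holds exactly for $p=1$.

## 4 Application to MPECs

Consider the program

$$
\begin{array}{ll}\text{minimize}&f(z)\\ \text{subject to}&g(z)\le0,\quad h(z)=0,\quad0\le G(z)\perp H(z)\ge0\quad\text{a.e. in }\Omega,\end{array}\tag{16}
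$$

where $G$ and $H$ have $l$ components. It has the form (1) with $F=(g,h,G,H)$, and we keep the assumptions of Section 2, including (D).

At a point $x$, let $\beta(x)$ be the set of *biactive* indices, those with $G_i(\hat z)(x)=H_i(\hat z)(x)=0$. A component of $F$ is *active* at $x$ if its value at $\hat z$ vanishes there. The subspace $Z(x)$ is spanned by the inactive coordinates.

Let $\mathbb A_a(x,\xi)$ consist of the active rows of the symbol, and put

$$
W_a(x):=\operatorname{cl}\bigcup_{\xi\ne0}\operatorname{im}\mathbb A_a(x,\xi).
$$

Then $W(x)=W_a(x)\times Z(x)$. So $r(x)$ is the largest dimension of a subspace of the active coordinates that meets $W_a(x)$ only at zero.

**Theorem 4.1** *Let $1<p<\infty$, and let $\hat z$ be a local minimizer of (16) satisfying the assumptions of Proposition 2.2(a) or (b). Then there are $L^q$ functions $\lambda^g,\lambda^h,\lambda^G,\lambda^H$ with*

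$$
f'(\hat z)+g'(\hat z)^*\lambda^g+h'(\hat z)^*\lambda^h-G'(\hat z)^*\lambda^G-H'(\hat z)^*\lambda^H=0
$$

*such that the following statements hold at a.e. $x$.*

*(a) The multipliers of inactive components vanish, and $\lambda^g\ge0$.*

*(b) For $i\in\beta(x)$, either $\lambda^G_i,\lambda^H_i>0$ or $\lambda^G_i\lambda^H_i=0$.*

*(c) No nonzero vector of $W_a(x)$ is supported on the coordinates*

$$
E(x):=\{G_i\mid i\in\beta(x),\ \lambda^H_i<0\}\cup\{H_i\mid i\in\beta(x),\ \lambda^G_i<0\}.
$$

*In particular, $\lambda^G_i\ge0$ and $\lambda^H_i\ge0$ hold for all but at most $r(x)$ biactive indices.*

**Proof.** The cone $T(x)\cap Z(x)^\perp$ is a product of copies of $\mathbb R_-$, of $\{0\}$, and of

$$
\mathcal C:=(\mathbb R_+\times\{0\})\cup(\{0\}\times\mathbb R_+).
$$

As cells we take the products of the coordinate rays and origins in these factors. Write the multiplier of Theorem 3.2 as $(\lambda^g,\lambda^h,-\lambda^G,-\lambda^H)$, and let $v$ be as in (6).

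Fréchet normal cones of products are computed factor by factor, which gives (a). For a biactive index there are three possibilities:

* If $v_{G_i}=v_{H_i}=0$, then $\lambda^G_i,\lambda^H_i\ge0$.
* If $v_{G_i}>0$, then $\lambda^G_i=0$.
* If $v_{H_i}>0$, then $\lambda^H_i=0$.

This proves (b). It also shows that $v$ is positive on $E(x)$. The unit vectors indexed by $E(x)$ therefore lie in the span of a rigid cell, which gives (c). □

Part (c) yields a version of the partial MPEC-LICQ of [6], see also [15], that involves only the symbol.

**Corollary 4.2** *Under the assumptions of Theorem 4.1, $\hat z$ is strongly stationary if, at a.e. $x$, one of the following conditions holds.*

*(a) The unit vectors of $G_i$ and $H_i$ belong to $W_a(x)$ for every $i\in\beta(x)$.*

*(b) For some $\xi\ne0$, every linear dependence among the rows of $\mathbb A_a(x,\xi)$ has zero coefficients on the biactive rows.*

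**Proof.** Under (a), Theorem 4.1(c) forces $E(x)=\emptyset$. Under (b), the unit vectors in (a) are orthogonal to $\ker\mathbb A_a(x,\xi)^T$, so they belong to $\operatorname{im}\mathbb A_a(x,\xi)$. □

Condition (a) allows a different frequency for each constraint. Neither condition involves the compact part of the derivative.

We end this section with a class of equilibria for which calmness is automatic. Let $M$ be an $l\times l$ P-matrix and $c\in L^p(\Omega;\mathbb R^l)$. Let $\mathcal B$ be a homogeneous operator of order $k$ with constant coefficients and values in $\mathbb R^l$. Let $U$ be a closed subspace of $W^{k,p}(\Omega;\mathbb R^n)$ containing the test functions. For a continuously differentiable $f$ on $U\times L^p(\Omega;\mathbb R^l)$, consider

$$
\begin{array}{ll}\text{minimize}&f(y,u)\\ \text{subject to}&0\le u\perp Mu+\mathcal By+c\ge0\quad\text{a.e. in }\Omega.\end{array}\tag{17}
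$$

**Corollary 4.3** *Let $1<p<\infty$. Every local minimizer of (17) is M-stationary, with multipliers that violate strong stationarity for at most $r_{\mathcal B}$ indices at almost every point.*

**Proof.** For a P-matrix, the problem $0\le u\perp Mu+s\ge0$ has a unique solution $u^*(s)$, which is Lipschitz in $s$. Moreover,

$$
|u-u^*(s)|\le c_M|\min(u,Mu+s)|
$$

for all $u$ and $s$, see [5]. Replacing $u$ by $u^*(\mathcal By+c)$ shows that the constraints are calm.

Assumption (D) holds with order $k$ for $y$ and order $0$ for $u$. The wave cone contains every pair $(a,b)$ with $b-Ma\in W_{\mathcal B}$. So the map $(a,b)\mapsto b-Ma$ takes each subspace without wave directions injectively to a subspace that meets $W_{\mathcal B}$ only at zero. Hence $r(x)\le r_{\mathcal B}$, and Theorem 4.1 applies. □

## 5 Final Remarks

For calm disjunctive constraints in $L^p$, $1<p<\infty$, the defect of the principal symbol bounds the order of stationarity of every local minimizer. For homogeneous operators of positive order with constant coefficients and constant rank, this bound is exact.

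Three questions remain open. For $p=1$, a spanning wave cone and $r\ge2$, Theorem 3.4 excludes orders below $r-1$, but we have not proved that order $r-1$ always suffices. Our examples range over all disjunctive sets, so for a given operator a smaller order may be valid for complementarity constraints alone. Finally, the lower bounds use constant rank through (14), and we do not know the best order without that assumption.
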